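# Classifying the smoothness of Fletcher-type exact penalty functions under the Mangasarian–Fromovitz condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estrin et al. (2020) extend Fletcher's smooth exact penalty function to problems with equality and bound constraints. They assume the linear independence constraint qualification (LICQ) and leave weaker qualifications open. We determine the local smoothness attainable under the Mangasarian–Fromovitz qualification. We admit any penalty function that agrees with the objective on the feasible set and is minimized subject to the bounds. We ask that one exist for every smooth objective, including objectives that depend on additional nonnegative variables. Each $C^\infty$ constraint system then belongs to exactly one of three classes. If LICQ holds after redundant bounds are deleted, the function of Estrin et al., built from the remaining bounds, is $C^\infty$ and exact. Otherwise some strict local minimizer has no $C^2$ exact penalty function. In that case a condition on nearby active sets decides whether a Lipschitz gradient is always attainable or even $C^1$ can be impossible.

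## 1. Introduction

We study how smooth an exact penalty function can be for the nonlinear program

$$
\min_{x\in\mathbb R^n}\ f(x)\quad\text{subject to}\quad c(x)=0,\quad \ell\le x\le u, \tag{NP}
$$

where $c:\mathbb R^n\to\mathbb R^m$ and $\ell<u$. Let $g=\nabla f$, and let $A=\nabla c$ be the $n\times m$ matrix of constraint gradients. Following Fletcher (1970), Estrin et al. (2020) minimize

$$
\phi_\sigma=f-c^Ty_\sigma,\qquad y_\sigma=(A^TQA)^{-1}(A^TQg-\sigma c), \tag{1.1}
$$

subject to the bounds alone. The diagonal matrix $Q(x)$ measures the distance from $x$ to its bounds.

The matrix $A^TQA$ is singular wherever LICQ fails. In their concluding section, Estrin et al. propose weaker constraint qualifications, regularization, and other choices of $Q$ as topics for further work. Any such change to $y_\sigma$ leaves the penalty function equal to $f$ on the feasible set. We show that this property alone limits what can be achieved.

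Fix $C^\infty$ constraints and a point that satisfies the Mangasarian–Fromovitz constraint qualification (MFCQ). Consider all smooth objectives with a local minimizer there, allowing them to depend on extra nonnegative variables that do not enter $c$. Theorem 6 gives the following classification of locally exact penalty functions that agree with $f$ on the feasible set.

| Constraints | Attainable for every objective | Impossible for some objective |
|---|---|---|
| LICQ holds after deleting redundant bounds | $C^\infty$, by (1.1) | — |
| That fails, but the cone intersection condition (Definition 3) holds | $C^{1,1}$ | $C^2$ |
| The cone intersection condition fails | Lipschitz | $C^1$ |

The negative statements hold for *every* constraint system in the relevant class. They hold even if the penalty function is designed for one problem whose solution is known. In this setting, if any construction gives $C^2$ exact penalty functions for all objectives, then (1.1) already does so once redundant bounds are ignored.

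The obstruction also has a quantitative form. When the cone of active normals is not simplicial, Theorem 7 gives a bounded family of quadratic objectives, with four extra variables and quadratic growth of order $\epsilon$, for which every such $C^2$ penalty function has curvature at least of order $1/\epsilon$. That order is attained.

### Paper outline

Section 2 defines the class of penalty functions, and section 3 reviews earlier work. Section 4 states the classification. We prove the lower bounds in section 5 and the matching upper bounds in section 6. Section 7 contains small examples, and section 8 discusses what remains open.

## 2. The class of penalty functions

Let $x^*$ be feasible. Two assumptions are in force throughout:

- **(A1)** $c$ is $C^\infty$ near $x^*$.
- **(A2)** MFCQ holds at $x^*$: the matrix $A(x^*)$ has rank $m$, and some vector in $\operatorname{Null}(A(x^*)^T)$ points strictly inward at every active bound.

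**Definition 1 (Exact penalty function).** Let $x^*$ be a local minimizer of (NP). A function $\phi$ on a neighborhood of $x^*$ is an *exact penalty function* if $\phi=f$ at all feasible points near $x^*$, and $x^*$ is a local minimizer of

$$
\min_x\ \phi(x)\quad\text{subject to}\quad \ell\le x\le u. \tag{PP}
$$

We apply Definition 1 to the problems

$$
\min_{x\in\mathbb R^n,\ \theta\in\mathbb R^r}\ f(x,\theta)\quad\text{subject to}\quad c(x)=0,\quad \ell\le x\le u,\quad\theta\ge0 \tag{NP$_r$}
$$

at the point $(x^*,0)$, for $r\ge0$. Each is an instance of (NP), with the bounds on $\theta$ kept explicit. Adding $\theta$ does not affect LICQ, MFCQ, constant-rank conditions, or linearity. A theory based on any of these hypotheses must therefore cover (NP$_r$) whenever it covers (NP).

### 2.1. Notation

After a translation and sign changes, $x^*=0$ and the active bounds are $x_j\ge0$ for $j\in\mathcal A$. Near the origin, the box and the feasible set coincide with

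$$
\mathcal B:=\{x\mid x_j\ge0,\ j\in\mathcal A\},\qquad \mathcal F:=\{x\in\mathcal B\mid c(x)=0\}.
$$

Let $d=n-m$, and let the columns of $Z\in\mathbb R^{n\times d}$ be an orthonormal basis of $\operatorname{Null}(A(0)^T)$. For $I\subseteq\mathcal A$, define

$$
\mathbb R^I_+:=\{z\in\mathbb R^n\mid z\ge0,\ z_j=0\text{ for }j\notin I\},\qquad K_I:=Z^T\mathbb R^I_+,\qquad K:=K_{\mathcal A}.
$$

The cone $K_I$ is generated by the reduced normals $a_j:=Z^Te_j$, $j\in I$. The cone $\mathbb R^{\mathcal A}_+$ is dual to $\mathcal B$.

By the inverse function theorem, the manifold $c=0$ is parametrized near the origin by a smooth map $X$ on a closed ball $\mathcal U\subset\mathbb R^d$ centered at $0$, with $X(0)=0$ and $Z^TX(\xi)=\xi$. Put $E(\xi):=X'(\xi)^T$, so that $E(0)=Z^T$ and $E(\xi)Z$ is the identity. Define

$$
D:=\{\xi\in\mathcal U\mid X(\xi)\in\mathcal B\},\qquad \mathcal A(\xi):=\{j\in\mathcal A\mid X_j(\xi)=0\},\qquad \hat f(\xi,\theta):=f(X(\xi),\theta).
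$$

A set $I$ is a *limiting active set* if every neighborhood of $0$ contains some $\xi\in D$ with $\mathcal A(\xi)=I$. Let $\mathcal I$ be the family of these sets; it contains $\mathcal A$.

We shrink $\mathcal U$ so that $\mathcal A(\xi)\in\mathcal I$ for all $\xi\in D$ and, using (A2), so that some $p\in\mathbb R^d$ satisfies

$$
\nabla X_j(\xi)^Tp\ge1\qquad(\xi\in\mathcal U,\ j\in\mathcal A). \tag{2.1}
$$

Taking $\xi=0$ gives

$$
\|z\|_1\le\|p\|\,\|Z^Tz\|\qquad(z\in\mathbb R^{\mathcal A}_+). \tag{2.2}
$$

Thus $a_j\ne0$ for $j\in\mathcal A$, and $K$ is pointed. We call $K$ *simplicial* if generators of its distinct extreme rays are linearly independent. MFCQ also gives the error bound (Robinson, 1976)

$$
\operatorname{dist}(x,\mathcal F)\le\kappa\|c(x)\|\qquad(x\in\mathcal B\text{ near }0). \tag{2.3}
$$

Unmarked norms are Euclidean, and $C$ denotes a constant that may change between occurrences. A function is $C^{1,1}$ if its gradient is Lipschitz. It is *flat* if it vanishes at the origin together with all its derivatives.

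## 3. Related work on constraint qualifications for smooth penalty functions

Estrin et al. (2020) analyze (1.1) under LICQ and strict complementarity. The closest later work is that of Xiao et al. (2025), who replace the box by a closed convex set and compose $f$ with a map that fixes feasible points. Their function also agrees with $f$ on the feasible set. For a box, their constant-rank hypothesis amounts to LICQ after dependent equations are discarded. The envelope of Hu et al. (2025) assumes nondegeneracy, which is LICQ in our setting. The first row of our table is essentially contained in this line of work. Our contribution is its converse and the other two rows.

The differentiable penalty functions of Glad and Polak (1979), Di Pillo and Grippo (1985), and Lucidi (1992) also rely on linear independence at feasible points. They penalize the inequalities and need not agree with $f$ on the feasible set, so they lie outside Definition 1.

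Classical nonsmoothness results concern $f$ plus a nonnegative measure of infeasibility (Bertsekas, 1975; Dolgopolik, 2016). Fletcher's function avoids them through its multiplier term. Closer to our lower bounds are the examples of Arutyunov (1991) and Anitescu (2000), in which MFCQ holds but no single multiplier satisfies the second-order conditions. Those examples use particular nonlinear constraints. We treat every system satisfying (A1)–(A2), including linear systems, where that phenomenon cannot occur.

Characterizing a constraint qualification by quantifying over objectives follows Gould and Tolle (1971) and Wachsmuth (2013). Definition 1 can also be read as a problem of extending a nonnegative function from $\mathcal F$ to $\mathcal B$. Related obstructions arise for polynomials (Scheiderer, 2000) and for attainment in copositive duals (Cifuentes et al., 2023).

## 4. Properties of exact penalty functions

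The classification uses two conditions on the constraints.

**Definition 2 (Reduced LICQ).** *Reduced LICQ* holds if there is $J\subseteq\mathcal A$ such that $\{a_j\}_{j\in J}$ is linearly independent and $\mathcal F$ coincides near $0$ with $\{x\mid c(x)=0,\ x_J\ge0\}$.

**Definition 3 (Cone intersection condition).** For $v\in K$, let

$$
I(v):=\bigcap\{I\in\mathcal I\mid v\in K_I\}.
$$

Condition (CI) holds if $v\in K_{I(v)}$ for every $v\in K$.

Thus (CI) asks that a vector representable on several limiting active sets have one representation valid for all of them. It resembles the intersection property of a polyhedral subdivision (De Loera et al., 2010).

**Remark 4.** Linear constraints satisfy (CI). Indeed, let $v=Z^Tz$ with $z\in\mathbb R_+^{\mathcal A}$. If $v\in K_{\mathcal A(\xi)}$, then $z^TX(\xi)=v^T\xi=0$, so $z$ is supported on $\mathcal A(\xi)$. For linear constraints, reduced LICQ holds exactly when $K$ is simplicial.

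For general constraints, both conditions pass from (NP) to (NP$_r$). For reduced LICQ, append the bounds on $\theta$ to $J$. For (CI), observe that the new cones are $K_I\times\mathbb R^S_+$, with $I\in\mathcal I$ and $S\subseteq\{1,\dots,r\}$ arbitrary.

The next lemma shows that a $C^1$ exact penalty function selects a multiplier, and that a $C^2$ one selects multipliers linearly in $\theta$.

**Lemma 5.** *Let $f$ be smooth, and let $\phi$ be an exact penalty function for* (NP$_r$) *at the origin.*

*(a) If $\phi\in C^1$, then $z:=\nabla_x\phi(0)$ satisfies $z\in\mathbb R^{\mathcal A}_+$ and $Z^Tz=\nabla_\xi\hat f(0)$.*

*(b) If $\phi\in C^2$ and $\nabla\hat f(0)=0$, then $\nabla\phi(0)=0$. The $n\times r$ matrix $W:=\nabla^2_{x\theta}\phi(0)$ satisfies $Z^TW=\nabla^2_{\xi\theta}\hat f(0)$ and*

$$
\operatorname{dist}(W\theta,\mathbb R^{\mathcal A}_+)^2\le\|\nabla^2\phi(0)\|\;\theta^T\nabla^2_{\theta\theta}\hat f(0)\,\theta\qquad(\theta\ge0). \tag{4.1}
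$$

*Proof.* By (2.1), the origin is a limit of interior points of $D\times\mathbb R^r_+$. The functions $\phi(X(\xi),\theta)$ and $\hat f$ agree on that set near the origin, so their continuous derivatives agree at the origin. First-order optimality for (PP) now gives (a).

In (b), we have $\nabla_\theta\phi(0)=0$, and (a) and (2.2) give $\nabla_x\phi(0)=0$. The Hessian form of $\phi$ is therefore nonnegative on $\mathcal B\times\mathbb R^r_+$. For $x\in\mathcal B$ with $\|x\|\le1$, and all $s\ge0$,

$$
s^2\|\nabla^2\phi(0)\|+2s\,x^TW\theta+\theta^T\nabla^2_{\theta\theta}\hat f(0)\,\theta\ge0.
$$

Hence $-x^TW\theta$ is at most the square root of the right-hand side of (4.1). Its maximum over these $x$ is the distance from $W\theta$ to the dual cone $\mathbb R^{\mathcal A}_+$. ∎

**Theorem 6 (Attainable smoothness).** *Under* (A1)–(A2)*, exactly one of the following cases holds. Each statement concerns* (NP$_r$) *with a local minimizer at the origin, and exactness in the sense of Definition 1.*

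1. *Reduced LICQ holds. For every $r$ and every $f\in C^\infty$, the function* (1.1)*, built from the retained bounds, is $C^\infty$ near the origin and exact for all large $\sigma$.*
2. *Reduced LICQ fails and* (CI) *holds. For every $r$, each $f\in C^{1,1}$ has a $C^{1,1}$ exact penalty function. For some $r\le\max\{4,n-m\}$, there is $f\in C^\infty$ with a strict local minimizer and no $C^2$ exact penalty function.*
3. (CI) *fails. For every $r$, each Lipschitz $f$ has a Lipschitz exact penalty function. For $r=1$, there is $f\in C^\infty$ with a strict local minimizer and no $C^1$ exact penalty function.*

**Theorem 7 (Curvature for a nonsimplicial cone).** *Assume* (A1)–(A2) *and that $K$ is not simplicial. There are a quadratic form $h(x,\theta)$, with $\theta\in\mathbb R^4$, and constants $\kappa_1,\kappa_2>0$ such that the following hold for* (NP$_4$)*.*

*(a) The objective $h+\|\theta\|^4$ has a strict local minimizer at the origin and no $C^2$ exact penalty function.*

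*(b) For $0<\epsilon\le1$, the objective $h+\epsilon\|\theta\|^2$ has a local minimizer with quadratic growth at the origin. Every $C^2$ exact penalty function satisfies $\|\nabla^2\phi(0)\|\ge\kappa_1/\epsilon$, and one satisfies $\|\nabla^2\phi(0)\|\le\kappa_2/\epsilon$.*

Section 5 proves Theorem 7 and the negative statements of Theorem 6. Section 6 proves the positive statements. The three cases are exhaustive, and cases 1 and 3 exclude each other because their conclusions are incompatible.

## 5. Constructing objectives without smooth penalty functions

### 5.1. Placing near-minimizers

We build objectives that almost attain their minimum at a sequence of points with chosen inactive bounds. An exact penalty function must have almost nonpositive slope in those variables. The building block is

$$
G(\xi;\mu,w):=\mu^TX(\xi)+w^T\xi+\|\xi\|^2.
$$

**Lemma 8.** *There is $\epsilon_0>0$ with the following property. Let $\bar\xi\in D$, $\lambda\in\mathbb R_+^{\mathcal A(\bar\xi)}$, and $\mu\in\mathbb R^n$ satisfy $Z^T\mu=Z^T\lambda$ and $\|\mu-\lambda\|\le\epsilon_0$. Then $\bar\xi$ is the unique minimizer of $G(\cdot\,;\mu,w)$ over $D$ for some $w$ with $\|w\|\le3\|\bar\xi\|$.*

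*Proof.* Choose $\epsilon_0$ so that the Hessian of $\rho:=(\mu-\lambda)^TX$ has norm at most $1$ on $\mathcal U$. Because $\nabla\rho(0)=0$, the vector $w:=-\nabla\rho(\bar\xi)-2\bar\xi$ has the required size. Write

$$
G=\lambda^TX(\xi)+\big[\rho(\xi)+w^T\xi+\|\xi\|^2\big].
$$

The first term is nonnegative on $D$ and zero at $\bar\xi$. The bracket is strictly convex on $\mathcal U$ and stationary at $\bar\xi$. ∎

We next join a rapidly convergent sequence of such functions into one smooth objective. The summation device is standard; compare the curve lemmas of Kriegl and Michor (1997). For $k\ge1$, let $t_k:=4^{-k}$ and $\Theta_k:=[t_k/2,t_k]^r$.

**Lemma 9.** *Let $r\ge1$, let $\mu:\mathbb R^r\to\mathbb R^n$ be affine with $\mu(\mathbb R^r_+)\subseteq\mathbb R^{\mathcal A}_+$, and let $w_k\in\mathbb R^d$ satisfy $\|w_k\|\le t_k^k$. There are $f\in C^\infty$, $\theta_k\in\Theta_k$, and $\xi_k\in D$ such that:*

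*(a) the origin is a strict local minimizer of* (NP$_r$)*, and $\hat f(\xi,\theta)-G(\xi;\mu(\theta),0)$ is flat;*

*(b) $\xi_k$ minimizes $G(\cdot\,;\mu(\theta_k),w_k)$ over $D$;*

*(c) if $\phi$ is a $C^1$ exact penalty function, then for all large $k$ and each $j\in\mathcal A\setminus\mathcal A(\xi_k)$, some $\tilde x$ satisfies*

$$
\|\tilde x\|\le t_k^2,\qquad \frac{\partial\phi}{\partial x_j}(\tilde x,\theta_k)\le t_k^2. \tag{5.1}
$$

*Proof.* If $\chi$ is smooth with compact support in $\mathbb R^r\setminus\{0\}$ and $|\gamma_k|\le t_k^k$, then $\sum_k\gamma_k\chi(\theta/t_k)$ converges uniformly with all its derivatives. Its sum is smooth and flat. All three series below have this form.

Take $\chi$ equal to $1$ on $[1/2,1]^r$ and supported in $(3/8,3/2)^r$. Define $w(\theta):=\sum_kw_k\chi(\theta/t_k)$. The terms have disjoint supports, so $w=w_k$ on $\Theta_k$. For $\theta\ge0$, set

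$$
\nu(\theta):=\|w(\theta)\|^2+\min_{\xi\in D}G(\xi;\mu(\theta),w(\theta)).
$$

This function is continuous. Because $0\in D$ and $\mu(\theta)^TX\ge0$ on $D$,

$$
\tfrac34\|w(\theta)\|^2\le\nu(\theta)\le\|w(\theta)\|^2.
$$

Let $\beta$ be smooth, positive on $(1/2,1)^r$, zero elsewhere, and with maximum $1$. If $w_k\ne0$, let $\theta_k$ maximize $\beta(\theta/t_k)/\nu(\theta)$ over $\Theta_k$, and denote the maximum by $1/\delta_k$. If $w_k=0$, take $\delta_k=0$ and any $\theta_k\in\Theta_k$. In both cases, $0\le\delta_k\le\|w_k\|^2$ and

$$
\nu(\theta)\ge\delta_k\beta(\theta/t_k)\quad\text{on }\Theta_k,\qquad\text{with equality at }\theta_k.
$$

Choose $\xi_k$ as in (b), and put $x_k:=X(\xi_k)$. Comparison with $\xi=0$ gives $\|\xi_k\|\le\|w_k\|$. The smooth function

$$
f_0(x,\theta):=\mu(\theta)^Tx+w(\theta)^TZ^Tx+\|Z^Tx\|^2+\|w(\theta)\|^2-\sum_k\delta_k\beta(\theta/t_k)
$$

is nonnegative on $X(D)\times\mathbb R^r_+$ and vanishes at the origin and at every $(x_k,\theta_k)$.

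It remains to make the minimizer strict. Let $\eta_k>0$ be the least of $t_k^2/2$ and the numbers $X_j(\xi_k)$, $j\in\mathcal A\setminus\mathcal A(\xi_k)$. Let $\omega\ge0$ be smooth and positive exactly where $1/8<\|\theta\|<1$. For each $i\ge1$, only finitely many values $\omega(\theta_k/t_i)$ are nonzero. We can therefore choose $0<\gamma_i\le t_i^i$ with $\gamma_i\omega(\theta_k/t_i)\le2^{-i}\eta_k^2$ for all $k$. Define

$$
f:=f_0+\sum_i\gamma_i\,\omega(\theta/t_i).
$$

The added term is positive for small $\theta\ne0$, and $\hat f(\xi,0)\ge\|\xi\|^2$ on $D$. This proves (a).

For (c), let $k$ be large. Feasibility gives $\phi(x_k,\theta_k)=f(x_k,\theta_k)\le\eta_k^2$. The point $x_k-\eta_ke_j$ lies in $\mathcal B$, so exactness gives $\phi(x_k-\eta_ke_j,\theta_k)\ge0$. By the mean value theorem, $\partial\phi/\partial x_j\le\eta_k$ at some $(\tilde x,\theta_k)$ between these points. Finally, $\|\tilde x\|\le Ct_k^k+\eta_k\le t_k^2$. ∎

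### 5.2. Ruling out one derivative

Suppose (CI) fails, and choose $v\in K\setminus K_{I(v)}$. Let $I_1,\dots,I_s$ be the limiting active sets whose cones contain $v$. Choose $\lambda^i\in\mathbb R^{I_i}_+$ with $Z^T\lambda^i=v$. After scaling $v$ and all $\lambda^i$, we may assume that $\|\lambda^i-\lambda^1\|\le\epsilon_0$.

Take $r=1$ and $\mu(\theta)\equiv\lambda^1$. For $k\equiv i\pmod s$, choose $\bar\xi_k\in D$ with $\mathcal A(\bar\xi_k)=I_i$ and $3\|\bar\xi_k\|\le t_k^k$. Obtain $w_k$ from Lemma 8 with $\lambda=\lambda^i$, and then obtain $f$ from Lemma 9. Uniqueness in Lemma 8 gives $\xi_k=\bar\xi_k$.

Suppose $f$ has a $C^1$ exact penalty function. By Lemma 5(a), $z=\nabla_x\phi(0)$ lies in $\mathbb R^{\mathcal A}_+$ and $Z^Tz=v$. Letting $k\to\infty$ in (5.1) along each residue class shows that $z_j=0$ for $j\notin I_i$, for every $i$. Thus $z\in\mathbb R_+^{I(v)}$, contrary to the choice of $v$. This proves the negative statement in case 3. ∎

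### 5.3. Ruling out two derivatives when $K$ is not simplicial

The following lemma is a form of the classical link between simplicial cones and the Riesz decomposition property (Aliprantis and Tourky, 2007).

**Lemma 10.** *If $K$ is not simplicial, there are $v_1,\dots,v_4\in K$ with $v_1+v_2=v_3+v_4$ such that*

$$
Z^Tz_i=v_i\quad(i=1,\dots,4),\qquad z_1+z_2=z_3+z_4 \tag{5.2}
$$

*has no solution with all $z_i\in\mathbb R^{\mathcal A}_+$.*

*Proof.* Suppose such solutions always exist. Write $v\preceq v'$ for $v'-v\in K$.

Let $v_1$ generate an extreme ray, and let $v_1\preceq v_3+v_4$ with $v_3,v_4\in K$. Solve (5.2) with $v_2=v_3+v_4-v_1$. Put $z':=\min\{z_1,z_3\}$ componentwise and $z'':=z_1-z'$. Then $0\le z'\le z_3$ and $0\le z''\le z_4$. By extremality, $Z^Tz'$ and $Z^Tz''$ are nonnegative multiples of their sum $v_1$. Hence $v_1/2\preceq v_3$ or $v_1/2\preceq v_4$.

A dependence among the extreme rays can be written as $\sum_{i\in P}b_i=\sum_{j\in N}b_j$, where all the vectors generate distinct extreme rays. Both sums are nonempty because $K$ is pointed. Fix $i\in P$. Repeating the preceding argument shows that a positive multiple of $b_i$ is $\preceq b_j$ for a single $j\in N$. This contradicts the extremality of $b_j$. ∎

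*Proof of Theorem 7.* Take the vectors of Lemma 10. Let $\tau(\theta):=\theta_1+\theta_2-\theta_3-\theta_4$. The cone $\{\theta\ge0\mid\tau(\theta)=0\}$ is generated by

$$
\theta^1=(1,0,1,0),\quad\theta^2=(0,1,0,1),\quad\theta^3=(1,0,0,1),\quad\theta^4=(0,1,1,0).
$$

These satisfy $\theta^1+\theta^2=\theta^3+\theta^4$. The matrix $V:=[\,v_1,\ v_4,\ 0,\ v_3-v_1\,]$ maps $\theta^i$ to $v_i$. Define

$$
h(x,\theta):=(V\theta)^TZ^Tx+\|Z^Tx\|^2+\|V\|^2\tau(\theta)^2.
$$

If $v=Z^Tz$ with $z\in\mathbb R_+^{\mathcal A}$, and $\xi\in D$, then (2.2) gives

$$
v^T\xi\ge z^T(Z\xi-X(\xi))\ge-C\|v\|\,\|\xi\|^2.
$$

Given $\theta\ge0$, increase one component by $|\tau(\theta)|$ to obtain $\theta'$ with $\tau(\theta')=0$. Then $V\theta'\in K$. For small $\theta$ and all $\xi\in D$,

$$
(V\theta)^T\xi\ge-C\|\theta\|\,\|\xi\|^2-\|V\|\,|\tau(\theta)|\,\|\xi\|\ge-\tfrac12\|\xi\|^2-\|V\|^2\tau(\theta)^2.
$$

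Consequently,

$$
h(X(\xi),\theta)\ge\tfrac12\|\xi\|^2, \tag{5.3}
$$

which proves the claims about minimizers and growth.

The image of $(\mathbb R^{\mathcal A}_+)^4$ under $(z_i)\mapsto(Z^Tz_1,\dots,Z^Tz_4,\ z_1+z_2-z_3-z_4)$ is a closed polyhedral cone that misses $(v_1,\dots,v_4,0)$. Hence there is $\delta>0$ such that every real solution of (5.2) has $\max_i\operatorname{dist}(z_i,\mathbb R^{\mathcal A}_+)\ge\delta$.

Let $\phi$ be a $C^2$ exact penalty function for either objective. By Lemma 5(b), the vectors $z_i=W\theta^i$ solve (5.2). For the objective in (a), inequality (4.1) gives $\delta^2\le0$, a contradiction. For the objective in (b), it gives

$$
\delta^2\le4\epsilon\,\|\nabla^2\phi(0)\|.
$$

For the upper bound, take $x\in\mathcal B$ near $0$ and a nearest feasible point $X(\xi)$. By (2.3) and (5.3), for small $\theta\ge0$,

$$
\begin{aligned}
h(x,\theta)+\epsilon\|\theta\|^2&\ge\tfrac12\|\xi\|^2+\epsilon\|\theta\|^2-C(\|\xi\|+\|\theta\|)\|c(x)\|-C\|c(x)\|^2\\
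&\ge-(C'/\epsilon)\|c(x)\|^2,
\end{aligned}
$$

with $C'$ independent of $\epsilon$. Adding $(C'/\epsilon)\|c\|^2$ gives an exact penalty function whose Hessian at the origin is $O(1/\epsilon)$. ∎

### 5.4. Ruling out two derivatives when $K$ is simplicial

Suppose now that $K$ is simplicial, (CI) holds, and reduced LICQ fails.

*Selecting one bound per ray.* Let $v$ generate an extreme ray of $K$. Because $v\in K_{I(v)}$, some $j\in I(v)$ has $a_j$ on that ray. Choose one such index for each extreme ray, and call the resulting set $J$. The vectors $\{a_j\}_{j\in J}$ are linearly independent and generate $K$. The definition of $I(v)$ gives, for $j\in J$ and $I\in\mathcal I$,

$$
j'\in I\ \text{ and }\ a_{j'}\text{ is a positive multiple of }a_j\quad\Longrightarrow\quad j\in I. \tag{5.4}
$$

*Finding an active set that avoids $J$.* Because reduced LICQ fails, there are points $\xi\notin D$ arbitrarily near $0$ with $X_J(\xi)\ge0$. Along $\xi+sp$, every $X_j$ with $j\in\mathcal A$ increases at rate at least $1$. Their minimum therefore reaches zero at some $s\in(0,\|X(\xi)\|]$. The resulting point lies in $D$, and its active set $I\in\mathcal I$ is nonempty and disjoint from $J$.

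*Defining the objective.* Choose $i\in I$ and write

$$
a_i=\sum_{j\in T}\alpha_ja_j,\qquad\emptyset\ne T\subseteq J,\quad\alpha_j>0.
$$

Take $r=|T|\le d$, and index the components of $\theta$ by $T$. Choose $\gamma>0$ with $\gamma\|e_i-\sum_{j\in T}\alpha_je_j\|\le\epsilon_0$, and define

$$
\mu(\theta):=\gamma\sum_{j\in T}\alpha_j\theta_je_j,\qquad\mu_k:=\mu(t_k,\dots,t_k).
$$

Choose $\bar\xi_k\in D$ with active set $I$ and $3\|\bar\xi_k\|\le t_k^k$. Lemma 8, applied with $\mu_k$ and $\lambda=\gamma t_ke_i$, provides $w_k$. Let $f$, $\theta_k$, and $\xi_k$ be given by Lemma 9.

Some bound in $T$ is inactive at $\xi_k$. Otherwise $\xi_k\ne\bar\xi_k$, and

$$
G(\xi_k;\mu(\theta_k),w_k)=G(\xi_k;\mu_k,w_k)>G(\bar\xi_k;\mu_k,w_k)\ge G(\bar\xi_k;\mu(\theta_k),w_k),
$$

where the last inequality uses $\mu(\theta_k)\le\mu_k$. This contradicts Lemma 9(b). Fix $j\in T$ that is inactive at $\xi_k$ for infinitely many $k$.

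*Deriving the contradiction.* Suppose $\phi$ is a $C^2$ exact penalty function. Lemma 9(a) gives $\nabla\hat f(0)=0$ and $\nabla^2_{\theta\theta}\hat f(0)=0$. By Lemma 5(b), all columns of $W$ lie in $\mathbb R^{\mathcal A}_+$, and column $j$ satisfies

$$
\sum_{j'\in\mathcal A}W_{j'j}\,a_{j'}=\gamma\alpha_ja_j.
$$

Choose $j'$ with $W_{j'j}>0$. By extremality, $a_{j'}$ is a positive multiple of $a_j$. By (5.4), bound $j'$ is inactive at $\xi_k$ whenever bound $j$ is. Along that subsequence, (5.1) and $\nabla\phi(0)=0$ give

$$
t_k^2\ge\frac{\partial\phi}{\partial x_{j'}}(\tilde x,\theta_k)=(W\theta_k)_{j'}+o(t_k)\ge\tfrac12W_{j'j}\,t_k+o(t_k),
$$

which is impossible. Together with Theorem 7(a), this proves the negative statement in case 2. ∎

## 6. Constructing penalty functions

The positive statement in case 3 is classical: by (2.3), $f+\sigma\|c\|$ is exact for large $\sigma$. For cases 1 and 2, Remark 4 allows us to absorb $\theta$ into $x$ and take $r=0$.

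### 6.1. Using Fletcher's function

Assume reduced LICQ. Let $Q_{jj}(x)=x_j$ for $j\in J$ and $Q_{jj}(x)=1$ otherwise. This is the scaling of Estrin et al. for the problem with only the bounds in $J$.

The matrix $M:=A^TQA$ is positive definite at $0$. Indeed, $y^TM(0)y=0$ implies that $A(0)y$ is a combination of the $e_j$, $j\in J$. Multiplication by $Z^T$ shows that the combination is trivial, so $y=0$. Thus $\phi_\sigma$ is $C^\infty$ near $0$, and

$$
\phi_\sigma=f+g^Ts+\sigma c^TM^{-1}c,\qquad s:=-QAM^{-1}c.
$$

Let $x\in\mathcal B$ be near $0$. For $j\in J$, we have $(x+s)_j=x_j(1+O(\|c(x)\|))\ge0$. Because $A^Ts=-c$, we also have $c(x+s)=O(\|c(x)\|^2)$.

The map $x\mapsto(c(x),x_J)$ is a submersion at $0$. Hence some $\hat x$ within $O(\|c(x)\|^2)$ of $x+s$ satisfies $c(\hat x)=0$ and $\hat x_J=(x+s)_J$. By reduced LICQ, $\hat x$ is feasible. Taylor's theorem gives

$$
\phi_\sigma(x)\ge f(\hat x)+\big(\sigma/\|M(x)\|-C\big)\|c(x)\|^2\ge f(0)
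$$

for all large $\sigma$. This proves case 1. ∎

### 6.2. Obtaining a Lipschitz gradient

Assume (CI). We replace the least-squares multiplier estimate by a multiplier from a projected-gradient step. The same step underlies the forward–backward envelope (Patrinos and Bemporad, 2013). Here its multiplier must be chosen Lipschitz, which the following lemma allows. The proof is in Appendix A.

**Lemma 11.** *Under* (CI)*, there are Lipschitz maps $\pi$ and $\lambda$ on a neighborhood of $0\in\mathbb R^d$, both vanishing at $0$, such that*

$$
\pi(w)\in D,\qquad\lambda(w)\in\mathbb R_+^{\mathcal A(\pi(w))},\qquad\pi(w)-w=E(\pi(w))\lambda(w). \tag{6.1}
$$

We also use the $C^{1,1}$ extension theorem (Whitney, 1934; Glaeser, 1958). Let $S\subset\mathbb R^n$ be compact, let $\tilde g:S\to\mathbb R^n$ be $L$-Lipschitz, and suppose

$$
|f(x')-f(x)-\tilde g(x)^T(x'-x)|\le L\|x'-x\|^2\qquad(x,x'\in S). \tag{6.2}
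$$

Then some $\tilde f\in C^{1,1}(\mathbb R^n)$ satisfies $\tilde f=f$ and $\nabla\tilde f=\tilde g$ on $S$.

Let $f\in C^{1,1}$ have a local minimizer on $\mathcal F$ at $0$. For small $t>0$ and $\xi\in D_t:=\{\xi\in D\mid\|\xi\|\le t\}$, define

$$
w:=\xi-t\nabla\hat f(\xi),\qquad\xi^+:=\pi(w),\qquad z:=\lambda(w)/t,\qquad\Delta:=\xi-\xi^+.
$$

Because $\|w\|=O(t)$, we have $\|\xi^+\|=O(t)$, and $z$ is bounded independently of $t$. Equation (6.1) gives

$$
\nabla\hat f(\xi)=E(\xi^+)z+\Delta/t,\qquad z^TX(\xi^+)=0. \tag{6.3}
$$

Expanding $\hat f$ at $\xi$ and $X$ at $\xi^+$, we obtain

$$
\hat f(\xi)-\hat f(\xi^+)\ge\nabla\hat f(\xi)^T\Delta-C\|\Delta\|^2\ge z^TX(\xi)+(1/t-C')\|\Delta\|^2,
$$

with $C'$ independent of $t$. Fix $t$ so small that $1/t-C'\ge1$ and $\hat f(\xi^+)\ge f(0)$ for all $\xi\in D_t$. Then

$$
\hat f(\xi)\ge f(0)+z^TX(\xi)+\|\Delta\|^2. \tag{6.4}
$$

On $S:=X(D_t)$, prescribe the gradient

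$$
\tilde g(X(\xi)):=z+Z\big(\nabla\hat f(\xi)-E(\xi)z\big).
$$

This field is Lipschitz, because $z$ is Lipschitz in $\xi=Z^TX(\xi)$. It satisfies $E(\xi)\tilde g(X(\xi))=\nabla\hat f(\xi)$, so expansion of $\hat f$ and $X$ at $\xi$ gives (6.2). By (6.3), it also satisfies $\|\tilde g(X(\xi))-z\|\le C\|\Delta\|$. Let $\tilde f$ be the resulting extension.

For $x\in\mathcal B$ near $0$, let $X(\xi)\in S$ be a nearest feasible point, at distance $\delta$. Using (6.4),

$$
\begin{aligned}
\tilde f(x)&\ge\hat f(\xi)+z^T(x-X(\xi))-C\|\Delta\|\delta-C\delta^2\\
&\ge f(0)+z^Tx+\|\Delta\|^2-C\|\Delta\|\delta-C\delta^2\\
&\ge f(0)-C''\|c(x)\|^2.
\end{aligned}
$$

The last step uses $z^Tx\ge0$ and (2.3). Thus $\tilde f+\sigma\|c\|^2$ is a $C^{1,1}$ exact penalty function for $\sigma\ge C''$. This completes the proof of Theorem 6. ∎

## 7. Examples

### 7.1. Three systems with the same linearization

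Consider

$$
x_1+x_2-x_3+\psi(x_4)=0,\qquad x_1,x_2,x_3\ge0,
$$

with $\psi(0)=\psi'(0)=0$. MFCQ holds at the origin, and $a_3=a_1+a_2$. All three cases of Theorem 6 occur.

- If $\psi=x_4^2$, the bound on $x_3$ is redundant. This is case 1.
- If $\psi=-x_4^2$, no bound is redundant. Every subset of $\{1,2,3\}$ except $\{1,2\}$ is a limiting active set. The cones $K_{\{1,3\}}$ and $K_{\{2,3\}}$ cover $K$ and meet in $K_{\{3\}}$, and (CI) holds. This is case 2.
- If $\psi=x_4^3$, both $\{1,2\}$ and $\{3\}$ are limiting active sets, so $I(a_3)=\emptyset$. This is case 3.

For the last system, the obstruction can be checked directly on

$$
f=2(x_1+x_2+x_3)-3\theta x_4^2+\theta^3+\theta^4,\qquad\theta\ge0.
$$

Feasible points satisfy $x_1+x_2+x_3\ge|x_4|^3$. Hence $f\ge(|x_4|-\theta)^2(2|x_4|+\theta)+\theta^4$, and the origin is the unique minimizer.

With $\theta=t>0$, the feasible points $x=(t^3,0,0,-t)$ and $x=(0,0,t^3,t)$ both have value $t^4$. Replacing the entry $t^3$ by zero keeps each point in the box. A $C^1$ exact penalty function must therefore have $\partial\phi/\partial x_1\le0$ and $\partial\phi/\partial x_3\le0$ at the origin. Agreement with $f$ along the feasible ray $x=(s,0,s,0)$, $\theta=0$, requires their sum to be $4$.

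### 7.2. One linear equation

The constraints $x_1+x_2=x_3+x_4$, $x\ge0$, define a cone over a square and belong to case 2. For $\theta\in\mathbb R^4_+$, let

$$
f=\theta_1x_1+\theta_2x_4+\theta_4(x_3-x_1)+\|x\|^2+\tau(\theta)^2+\|\theta\|^4,
$$

with $\tau$ and $\theta^i$ as in section 5.3. On the feasible set, the bilinear part equals $x_i$ at $\theta=\theta^i$. Increasing $\theta_1$ or $\theta_3$ until $\tau=0$ shows that it is always at least $-|\tau(\theta)|x_1$. Thus $f\ge\frac34\|x\|^2+\|\theta\|^4$, and the origin is the unique minimizer.

For a $C^2$ exact penalty function, Lemma 5(b) would give $W\theta^i=e_i+y_i(1,1,-1,-1)\ge0$ for scalars $y_i$. This forces $y_i=0$, and linearity then gives $e_1+e_2=e_3+e_4$. This quartic problem in eight variables therefore has a $C^{1,1}$ exact penalty function and no $C^2$ one.

## 8. Discussion and concluding remarks

Among smooth systems that satisfy MFCQ, reduced LICQ is necessary and sufficient for $C^2$ local exact penalization of all smooth problems (NP$_r$), in the sense of Definition 1. No change to the scaling matrix or multiplier estimate in (1.1) can enlarge this class. Asking only for a Lipschitz gradient enlarges it to the systems satisfying (CI), which include all linear systems satisfying MFCQ. Asking only for a continuous gradient gains nothing more.

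The lower bounds use agreement with $f$ on the feasible set, so they do not cover envelopes or general primal–dual merit functions. They also use the extra variables $\theta$, and we have not classified the systems for $r=0$. The upper bounds are local and do not exclude infeasible stationary points of (PP).

The construction in section 6.2 is an existence proof. A natural next question is whether, under (CI), a penalty function with a Lipschitz gradient can be evaluated at the cost of a few structured linear solves, as (1.1) can under LICQ.

## Appendix A. Proof of Lemma 11

We first construct a Lipschitz map $\zeta:\mathbb R^d\to\mathbb R^{\mathcal A}_+$ with $\zeta(0)=0$ such that

$$
Z^T\zeta(v)=v\quad\text{and}\quad\zeta(v)\in\mathbb R^I_+\qquad(I\in\mathcal I,\ v\in K_I). \tag{A.1}
$$

Write each $K_I$ as a finite intersection of half-spaces through the origin. Cut $K$ by all the bounding hyperplanes, and triangulate the resulting fan. Each $K_I$ is then a union of cones of a simplicial fan.

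For each ray of this fan, choose a generator $b$. By (CI), we can choose $\zeta(b)\in\mathbb R_+^{I(b)}$ with $Z^T\zeta(b)=b$. Extend $\zeta$ linearly on each cone. The result is continuous and piecewise linear on the convex set $K$, and hence Lipschitz.

If $v\in K_I$, then $v$ lies in a cone of the fan whose generators $b$ all belong to $K_I$. These satisfy $I(b)\subseteq I$, which proves (A.1). Composition with the projection onto $K$ extends $\zeta$ to $\mathbb R^d$.

We now account for the curvature of the constraints. For $b\in\mathbb R^n$, the polyhedron $\{\eta\mid Z\eta+b\in\mathcal B\}$ is nonempty by (2.1). Let $\Pi(y,b)$ be the projection of $y\in\mathbb R^d$ onto it. The optimality conditions show that the graph of $\Pi$ is a finite union of polyhedra. An everywhere-defined, single-valued map with such a graph is Lipschitz (Robinson, 1981).

Define

$$
\Gamma_w(\xi,v):=\big(\Pi(y,b),\ \Pi(y,b)-y\big),\qquad
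\begin{aligned}
y&:=w+(E(\xi)-Z^T)\zeta(v),\\
b&:=X(\xi)-Z\xi.
\end{aligned}
$$

On the ball $\|(\xi,v)\|\le\rho$, the map $(\xi,v)\mapsto(y,b)$ has Lipschitz constant $O(\rho)$. For small $\rho$, the map $\Gamma_w$ therefore has Lipschitz constant at most $1/2$ there. It is uniformly Lipschitz in $w$, and $\Gamma_0(0,0)=0$, so it maps the ball into itself when $w$ is small. Its unique fixed point $(\xi,v)$ is Lipschitz in $w$ and vanishes at $w=0$.

At this fixed point, $\xi=\Pi(y,b)$ and $Z\xi+b=X(\xi)$, so $\xi\in D$. Optimality of the projection gives $v=\xi-y\in K_{\mathcal A(\xi)}$. By (A.1), $\zeta(v)\in\mathbb R_+^{\mathcal A(\xi)}$ and

$$
\xi-w=v+(E(\xi)-Z^T)\zeta(v)=E(\xi)\zeta(v).
$$

Taking $\pi(w):=\xi$ and $\lambda(w):=\zeta(v)$ proves the lemma. ∎
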